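# Theories without norms: Occam's razor in self-fulfilling prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Gayer and Gilboa (2014), agents predict by theories and by analogies, and their predictions determine the outcome. We ask how far their results on the emergence of norms can be strengthened. Suppose that each of finitely many types weights a rich, effectively listed class of theories by a universal simplicity prior and gives computable weights to analogies. Suppose also that the observed characteristics have a computable distribution and that, from some period on, the outcome is the unique prediction of a majority. We prove an almost sure lower bound on the weight of the unrefuted theories, which decays more slowly than any computable rate. In every universal language, all types eventually reason by rules and predict correctly. Yet a norm need not emerge. In a setting without characteristics we construct a universal prior for which the bound is attained and the success rate of every computable theory has lower limit zero.

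*JEL classification:* C7, D8

*Keywords:* Rule-based reasoning, case-based reasoning, social norms, Kolmogorov complexity

## 1. Introduction

Consider a population whose members try, period after period, to guess what the others will do and to do the same. They may consult general theories, discarding those that fail, or draw analogies to earlier periods. Gayer and Gilboa (2014, henceforth GG) argue that such an endogenous process favors theories. If some theory is never refuted, rule-based reasoning eventually dominates (their Proposition 5). If the theories can imitate the analogies and ties eventually cease, case-based reasoning cannot dominate forever (their Observation 1). A theory on which the population settles is interpreted as a social norm.

How much more is true? Must rule-based reasoning always take over? If it does, must the population settle on a particular rule?

Under GG's assumptions alone, rule-based reasoning need not take over (Proposition 1). But those assumptions do not tie the weight of a theory to its simplicity. We add such a tie in the manner of Solomonoff (1964): the agent can list her theories, and she weights them by their description length in a universal language. Agents may differ in their lists, languages and analogies, and the majority prevails.

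Our main result is a lower bound. Barring recurrent ties, and with computable analogies and a computable distribution of characteristics, the weight of every agent's unrefuted theories is almost surely at least a constant times the tail of the universal prior (Theorem 1). This tail vanishes more slowly than any computable rate. Moreover, the theories that predict the next outcome correctly come to hold almost all of the relevant weight. Hence the first question has a positive answer in every universal language.

The second does not. We construct a universal prior under which the outcomes refute every computable theory, and each such theory has times at which almost all of its past predictions were wrong (Theorem 2). The agents coordinate perfectly and reason by rules, but they replace these rules forever. The example attains the lower bound up to a constant factor.

The familiar learning results, such as Blackwell and Dubins (1962), Solomonoff (1978) and GG's Proposition 1, require the prior to give the truth some credence. In our example the realized sequence has prior weight zero, so Theorem 1 needs a different argument. We show that a self-fulfilling sequence is *K-trivial*: its initial segments are no harder to describe than their lengths.

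The proof adapts the decanter and golden-run methods of Downey, Hirschfeldt, Nies and Stephan (2003) and Nies (2005); see Bienvenu and Shen (2014) for an exposition. Those methods derive consequences from K-triviality. Here K-triviality is the conclusion, and the starting point is the cost of overturning a vote. The example uses the cost-function technique of Kučera and Terwijn (1999) and Downey et al. (2003), and diagonalization against predictors as in Putnam (1963). The device of adding a tailored component to a universal prior appears in Hutter and Muchnik (2007). We know of no earlier result that goes beyond GG on the two questions above.

Section 2 presents the framework, Section 3 the lower bound, and Section 4 the example. Section 5 discusses their scope. Proofs are in the appendix.

## 2. Framework

### 2.1. Theories and analogies

We use GG's model. In each period $t=0,1,\dots$ a characteristic $x_t\in X$ is observed, followed by an outcome $y_t\in Y$. Both sets are finite, and $0,1\in Y$. A *state* is a pair of sequences $(x,y)$. The history at $t$ is $h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$.

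A *theory* $f$ assigns an outcome to every history. It is *unrefuted* at $h_t$ if $f(h_i)=y_i$ for all $i<t$. For $i<t$, the *analogy* $A_{i,t,\xi,\xi'}$ predicts $y_t=y_i$ when $x_i=\xi$ and $x_t=\xi'$. A *model* $\phi$ gives positive weights, with a finite sum, to the analogies and to countably many theories. We do not normalize the sum.

Write $y|t=(y_0,\dots,y_{t-1})$. Given $x$, we identify a string $z\in Y^t$ with the period-$t$ history it determines. Let $R(z)$ be the weight of the theories unrefuted at $z$. Then $R(zb)$ is the weight of those among them that predict $b$. Put

$$C(z,b)=\sum_{i<t:\ z_i=b}\phi(A_{i,t,x_i,x_t}),\qquad c_t=\sum_{b\in Y}C(z,b).$$

The total $c_t$ does not depend on $z$, and $\sum_t c_t<\infty$. The agent's *predictions* at $z$ are the outcomes $b$ that maximize $R(zb)+C(z,b)$.

As in GG, *rule-based reasoning is dominant* at $t$ if $R(y|t)>c_t$ and $y_t$ maximizes $R((y|t)b)$. *Case-based reasoning is dominant* if $R(y|t)<c_t$ and $y_t$ maximizes $C(y|t,b)$.

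### 2.2. Self-fulfilling states

The population consists of finitely many types $a$, each with a model $\phi^a$. A *majority* is a set of types that makes up more than half of the population. A state is *self-fulfilling* if, for some $T$ and every $t\ge T$, each type in some majority has $y_t$ as its unique prediction. The majority may change with $t$, and the first $T$ outcomes are arbitrary.

GG consider one type and require $y_t$ to be a prediction in every period. We call such states *endogenous*. An endogenous state with only finitely many ties is self-fulfilling.

### 2.3. Simplicity

A nonnegative function is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational approximations. A summable, lower semicomputable $w$ on $\mathbb N$ is *universal* if every other such function is $O(w)$. Two examples are the probability that a universal prefix machine prints $i$ on random input, and $2^{-K(i)}$, where $K(i)$ is the length of its shortest program for $i$.

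**Definition.** A model is an *Occam model* if:

1. Its theories form an *effective list* $f_0,f_1,\dots$. That is, $f_i(h)$ is computable from $(i,h)$, and every assignment of outcomes to finitely many histories is matched by some $f_i$.
2. $\phi(f)=\sum_{i:f_i=f}w(i)$ for a universal $w$.
3. The weights of the analogies are uniformly computable real numbers.

The finite automata, the polynomial-time theories and the primitive recursive theories all have effective lists.

Let $K^x$ denote prefix complexity when programs may consult the sequence $x$, and put

$$m^x(t)=2^{-K^x(t)},\qquad \tau^x(t)=\sum_{n\ge t}m^x(n).$$

For computable $x$ the superscript affects these only by constant factors, and we drop it. The sequence $y$ is *K-trivial relative to* $x$ if $K^x(y|t)\le K^x(t)+O(1)$.

We use two known results, in their standard relativized forms (see Nies, 2009).

- **Coding theorem.** We have $\tau^x(0)\le1$. Every summable function on numbers or strings that is lower semicomputable relative to $x$ is $O(2^{-K^x})$.
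- **Nies's theorem** (Nies, 2005). If $y$ is K-trivial relative to $x$, then $K^x(n)\le K^{x,y}(n)+O(1)$, where $K^{x,y}$ allows access to both sequences.

The tail $\tau^x$ tends to zero, but very slowly.

**Lemma 1.** *For every $x$:*

*(a) $\tau^x(t)/g(t)\to\infty$ for every computable, positive, nonincreasing $g$ with limit zero;*

*(b) $m^x(t)/\tau^x(t+1)\to0$.*

Part (a) is standard. We include proofs of both parts.

## 3. The dominance of theories

### 3.1. Open-mindedness is not enough

We first show that GG's Observation 1 cannot be strengthened to eventual rule-based dominance under its own hypotheses.

**Proposition 1.** *Let $|X|=1$ and $Y=\{0,1\}$, and give each analogy for period $t$ the weight $t^{-3}$. Let the theories be all the computable ones, or those of an effective list. They can be weighted so that the prediction is unique at every history and the following holds in the endogenous state. On a set of periods of upper density one, case-based reasoning is dominant and $R(y|t)/c_t\to0$.*

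With all computable theories, this model has polynomially decaying analogies and is theoretically closed, as GG require. Each spell of case-based reasoning ends, but another always follows.

### 3.2. A lower bound

Occam models rule this out.

**Theorem 1.** *Let every type have an Occam model, and let $\mu$ be a computable probability measure on $X^{\mathbb N}$. For $\mu$-almost every $x$, every self-fulfilling state $(x,y)$ has the following properties.*

*(i) There is $\kappa>0$ such that $R^a(y|t)\ge\kappa\,\tau^x(t)$ for all types $a$ and all $t$.*

*(ii) For every type $a$,*

$$\frac{R^a(y|(t+1))}{R^a(y|t)+c^a_t}\longrightarrow1 .$$

*Hence, from some period on, rule-based reasoning is dominant for every type, and every type has $y_t$ as its unique prediction.*

*(iii) The sequence $y$ is K-trivial relative to $x$.*

The characteristics may, for instance, be i.i.d. or Markov with computable parameters. If $x$ is computable, and in particular if $|X|=1$, we can take $\mu$ to be a point mass, so there is no exceptional set.

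When a theory of type $a$ survives forever, $R^a(y|t)$ is bounded away from zero. In every other case the bound gives the exact order.

**Proposition 2.** *In the states covered by Theorem 1, if every theory of type $a$ is eventually refuted, then $R^a(y|t)=\Theta(\tau^x(t))$.*

### 3.3. Discussion

To see the idea of the proof, imagine an observer who approximates the priors from below and keeps a provisional forecast of the outcomes. She can describe theories that agree with this forecast. A universal prior must then give them weight, although only a small fraction $\varepsilon$ of the weight she gives them herself.

If a forecast is later overturned, at least as much new weight must have appeared on a rival outcome as on the original one. By nesting her attempts, the observer can make the same contribution be outvoted at many different periods. If this happens much more than $1/\varepsilon$ times, the priors run out of weight. So one of her attempts must succeed in placing weight along the entire true path at a finite cost. This gives both (i) and (iii).

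The theorem sharpens GG's contrast between two kinds of process. Take an Occam model with polynomially decaying analogies, and uniform i.i.d. characteristics. If outcomes are also drawn uniformly, the share of theories tends to zero almost surely, by GG's Proposition 3. If outcomes are self-fulfilling, it tends to one.

It also limits GG's Proposition 4, according to which every state is endogenous for some model. There are only countably many K-trivial sequences (see Bienvenu and Shen, 2014, Theorem 2). Thus, when $|X|=1$, a single countable set contains the self-fulfilling states of all populations with Occam models.

## 4. A population that never adopts a norm

In the next result we also allow the set of all computable theories, which is GG's leading example. In that case $f_i$ is the $i$-th program, and programs that fail to predict at some history are ignored.

**Theorem 2.** *Let $|X|=1$, and fix any computable, summable weights for the analogies. Let the theories be those of an effective list, or all the computable ones. There is a universal $w$ for which the model has exactly one endogenous state. In this state the prediction is unique in every period, and every computable theory $f$ satisfies*

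$$\liminf_{n\to\infty}\frac1n\,\#\{t<n: f(h_t)=y_t\}=0 .$$

*Moreover, $w$ is proportional to the output distribution of a universal prefix machine.*

No computable rule can therefore serve as a norm, even if we forgive it a long initial phase or any fixed fraction of errors below one.

For an effective list, Theorem 1 and Proposition 2 apply to this state. The agents never mispredict, their confidence tends to one, and $R(y|t)=\Theta(\tau(t))$. So the lower bound cannot be improved, and the dominance of rule-based reasoning cannot be strengthened to convergence to a rule.

The construction supports a provisional path with many theories, each of which follows the path for a while and then leaves it. Those that leave in any given period are outvoted by those that stay. Their remaining weight becomes arbitrarily small, which makes it cheap to redirect the path against one more computable theory.

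## 5. Variants

### 5.1. Other languages

Theorem 2 is a worst-case example, and it is sensitive to the prior. Given a rational $\delta>0$, choose $t$ with $R(y|t)+\sum_{s\ge t}c_s<\delta$. Add $\delta$ to the weight of one theory that is unrefuted at $y|t$. The prior is still universal, and that theory is now followed forever.

### 5.2. Limits of the lower bound

The proof of Theorem 1 uses the effective list. The set of all computable theories has no such list, and we do not know whether rule-based reasoning must take over for that set. We also make no claim about states with infinitely many ties, which GG's Observation 1 excludes as well, or about outcomes chosen by a plurality smaller than a majority.

### 5.3. Main messages

Reasoning by theories and settling on a theory are different phenomena. Under the assumptions of Theorem 1, simplicity and self-fulfillment guarantee the first, whatever languages the agents use. The second depends on the language, even when everyone shares it.

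## Appendix A. Proofs

Throughout, approximations from below are nondecreasing, rational and finitely supported.

### A.1. Proof of Lemma 1

All computations may consult $x$. We omit the superscript.

(a) Compute $n_1<n_2<\cdots$ with $g(n_k)<4^{-k}$. By the coding theorem, $m(n_{k+1})\ge\kappa2^{-k}$ for some $\kappa>0$. For $n_k\le t<n_{k+1}$ we get $\tau(t)\ge\kappa2^{-k}\ge\kappa2^kg(t)$.

(b) Suppose that $E=\{t:m(t)>\delta\tau(t+1)\}$ is infinite for some rational $\delta>0$. Let $m_s$ approximate $m$ from below. Say that $t$ *qualifies* at step $s$ if $m_s(t)>\delta\sum_{n>t}m_s(n)$. Every member of $E$ qualifies at all late steps.

For each $e\ge1$, put $\varepsilon=2^{-e}$ and compute an integer $k>1+1/(\delta\varepsilon)$. Repeat the following until a budget of 1 is spent.

1. Advance $s$ until at least $k$ numbers qualify. Let $t_1<\dots<t_k$ be the first $k$ of them.
2. Let $\alpha$ be the minimum of the remaining budget and $m_s(t_1),\dots,m_s(t_k)$. Choose $n>t_k$ with $m_s(n)=0$, and spend $\alpha$ by setting $v_e(n)=\alpha$.
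3. Advance $s$ until $m_s(n)\ge\varepsilon\alpha$.

The function $\sum_e v_e/e^2$ is lower semicomputable and summable. So for large $e$ we have $m(n)>\varepsilon v_e(n)$ for all $n$, and step 3 always ends. Fix such an $e$.

The budget is spent in finitely many repetitions. Otherwise the $t_j$ would eventually be bounded by the $k$-th member of $E$, and the values $m_s(t_j)$ would be bounded away from zero.

Charge each amount $\alpha$ to each of $t_1,\dots,t_k$. The charges total $k$. Now consider the last charge to a given $t$. It is at most $m(t)$. If the earlier charges to $t$ total $d$, then at that step

$$\varepsilon d\le\sum_{n>t}m_s(n)<m(t)/\delta .$$

Summing over $t$ gives $k\le1+1/(\delta\varepsilon)$, a contradiction. ∎

### A.2. Proof of Proposition 1

Let $y$ have its ones exactly at $t_1<t_2<\cdots$, where $t_1\ge10$ and $t_{n+1}\ge t_n^2$. There are uncountably many such sequences, so we can choose one that refutes every theory. The sets $F_t$ of theories that first err at $t$ are nonempty and partition the theories. Give $F_t$ the total weight $(2/3)^t$, plus an extra $t_n^{-2}/2$ if $t\in\{t_n+1,t_n+2\}$.

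Compare the support for $y_t$ with that for the other outcome. The geometric weights favor $y_t$ strictly, because $\sum_{s>t}(2/3)^s=2(2/3)^t$. The remaining weights favor it weakly:

- At $t=t_n$, the extra weights give $y_t$ at least $t_n^{-2}=c_t$.
- At $t=t_n+2$, the extra weight against $y_t=0$ is $t_n^{-2}/2$. The analogies favor 0 by $t^{-2}(1-2n/t)\ge(5/6)^3t_n^{-2}$, which is larger.
- At all other periods, both the analogies and the extra weights weakly favor 0.

So $y$ is the unique endogenous state. For $n\ge2$ and $t_n+2<t\le t_{n+1}/n$, the analogies predict $y_t=0$, and

$$R(y|t)/c_t\le3t^2(2/3)^t+2/n^2 .$$

These periods have upper density one, even after finitely many are omitted.

It remains to avoid ties off the path. Divide the weight of each $F_t$ among its members in proportion to independent random variables, the $j$-th being uniform on $(0,2^{-j})$. The theories unrefuted at a history off the path lie in one $F_t$, and both outcomes are predicted by some of them. A tie there is thus a nontrivial linear equation in these variables, and has probability zero. There are countably many histories, so some division avoids all ties. ∎

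### A.3. Proof of Theorem 1

Fix $T$, a string $\sigma_0\in Y^T$ and a rational $\gamma\in(0,1)$. We prove (i) and (iii) outside a set of $x$ of measure at most $2\gamma$, for states that begin with $\sigma_0$ and are self-fulfilling from $T$ on. This suffices, since $\gamma$ is arbitrary and there are countably many $\sigma_0$. We then deduce (ii).

Let $B$ be an integer with $\sum_a\sum_iw^a(i)\le B$. For each $e\ge1$ we describe a computable construction with $\varepsilon=2^{-e}$. It proceeds in *rounds* $s=0,1,\dots$, which are steps of a computation and not periods of the process.

#### A.3.1. Provisional elections

Round $s$ begins with approximations $w^a_s$ of $w^a$ from below. These are the same for all $x$, and they are advanced by at least one step in each round. Let $R^a_s$ be the corresponding weights of unrefuted theories.

From $s$ and the history alone, compute each $R_s^a(zb)+C^a(z,b)$ to within $2^{-s}$. Say that $b$ is *elected* at $z$ in round $s$ if, for each type in some majority, the computed value for $b$ exceeds every other computed value by more than $2^{1-s}$. Elections have two properties.

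**(E1)** If $b$ is elected at $z$ in round $s_0$, and $b'\ne b$ is elected there in round $s_1\ge s_0$, then for some type $a$,

$$R^a_{s_1}(zb')-R^a_{s_0}(zb')>R^a_{s_1}(zb)-R^a_{s_0}(zb).$$

Indeed, the two majorities share a type. Adding that type's two strict inequalities cancels the analogies. In particular, at most one outcome is elected at a history in a given round.

**(E2)** If the rounds continue forever and $b$ is the unique prediction of a majority at $z$, then $b$ is elected at $z$ in all late rounds.

#### A.3.2. The construction

Let $m^x_n$ approximate $m^x$ from below, computably and uniformly in $x$, with $m^x_0=0$ and $m^x_n(j)=0$ for $j>n$. For $n\ge1$ put

$$\Delta_n(j)=m^x_n(j)-m^x_{n-1}(j),\qquad r_n=2^{-n-1}+\tfrac12\sum_{j\le n}\Delta_n(j).$$

Then $r_n>0$, $\sum_nr_n\le1$, and

$$\sum_{n\ge t}r_n\ge\tfrac12\tau^x(t)\qquad(t\ge1).\tag{1}$$

For each $x$ we maintain a chain of *calls*. A call $P(k,\sigma,q,\eta)$ has a level $k$, a base string $\sigma$, a rational quota $q>0$ and a rational tolerance $\eta>0$.

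A call of level zero waits to receive credit. Whatever it receives also counts as received by every call above it. A call *finishes* as soon as it has received its quota. It is *active* from its launch until it finishes or is cancelled. A call of positive level keeps a *working string* $\rho$, initially $\sigma$, and has at most one active subcall.

For every $x$, start with the call $P(k^*,\sigma_0,1,1/2)$, where $k^*=2B/\varepsilon+1$. Round $s$ has four steps.

**Step 1.** For each $x$, go down the chain of active calls, including any launched during this step. A call $P(k+1,\sigma,q,\eta)$ does the following, in order.

- Suppose that an outcome other than $\rho_t$ is elected at $\rho|t$ for some $|\sigma|\le t<|\rho|$. Take the least such $t$, cancel all active calls below, and cut $\rho$ to $\rho|t$. We call this a *reversal at $t$*.
- Suppose that there is no active subcall and some $b$ is elected at $\rho$. Append $b$ to $\rho$ and, with the new $\rho$, launch
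$$P\big(k,\ \rho,\ \min\{\eta r_{|\rho|},\,q-p\},\ 2^{-j}\eta\big).$$
Here $p$ is the amount received so far, and the subcall is the $j$-th one launched by this call, $j\ge1$.

Let $D_s(x)$ be the amount that the active call of level zero still lacks, or zero if there is no such call. For each $x$, the computation so far halts after reading finitely much of $x$. By compactness, we can compute a finite partition of $X^{\mathbb N}$ into cylinders on which all these data are constant.

**Step 2.** Among the finitely many values of $D_s$, find $\alpha_s$ such that

$$\mu(D_s\ge\alpha_s)>\gamma,\qquad\mu(D_s>\alpha_s)<2\gamma.\tag{2}$$

The largest value that satisfies the first inequality also satisfies the second. Both are strict and $\mu$ is computable, so a search finds a suitable value.

**Step 3.** Each letter at a position $t\ge T$ in an active call's string is the outcome most recently elected at the corresponding history. This is because it was elected when written, and the call that wrote it has checked it in every round since. The letters before $T$ are those of $\sigma_0$. Hence the base strings of the active level-zero calls, over all $x$, form one consistent assignment of outcomes to finitely many histories.

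An effective list has infinitely many indices that match such an assignment, since the assignment has infinitely many incompatible finite extensions. If $\alpha_s>0$, choose for each type a matching index $i$ with $w^a_s(i)=0$, and set $v^a_e(i)=\alpha_s$. Advance the approximations by at least one step, and until each chosen index has weight at least $\varepsilon\alpha_s$. This defines $w^a_{s+1}$.

**Step 4.** For each $x$, credit $\min\{\alpha_s,D_s(x)\}$ to its active call of level zero, if there is one.

We next choose $e$. No call receives more than its quota, so $\sum_s\min\{\alpha_s,D_s(x)\}\le1$ for every $x$. This remains true if we include a last round in which Step 3 never ends. Taking expectations and using (2) gives $\sum_s\alpha_s\le1/\gamma$.

Thus $\sum_ev^a_e/e^2$ is lower semicomputable and summable. By universality, for large $e$ we have $w^a(i)>2^{-e}v^a_e(i)$ for all $a$ and $i$. Fix such an $e$. Every round then ends, and Step 3 guarantees the following.

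**(D)** If a call of level zero with base $\sigma$ receives $d$ in round $s$, then $R^a_{s+1}(z)-R^a_s(z)\ge\varepsilon d$ for every type $a$ and every prefix $z$ of $\sigma$.

Let $N$ be the set of $x$ for which some call of level zero stays active forever. For such an $x$, $D_s(x)>\alpha_s$ in all late rounds. By (2) and Fatou's lemma, $\mu(N)\le2\gamma$.

#### A.3.3. The cost of reversals

Fix $x$ and put $G_s(z)=\sum_a[R^a_{s+1}(z)-R^a_s(z)]$. Then $\sum_sG_s(z)\le B$. Also, the sum of $G_s$ over pairwise incomparable extensions of $\sigma$ is at most $G_s(\sigma)$. Say that a call *operates* in a round if it is active after Step 1.

**Lemma 2.** *Let $I$ be a finite initial segment of the rounds in which a call $P(k,\sigma,q,\eta)$ operates. If it receives $p$ during $I$, then*

$$\sum_{s\in I}G_s(\sigma)\ge k\varepsilon(p-\eta).$$

*Proof.* The case $k=0$ is trivial. For a call of level $k+1$ we count two kinds of gain.

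First, suppose that its $j$-th subcall has base $\rho^j$ and receives $p_j$ during $I$. By induction, the gain at $\rho^j$ over the rounds of $I$ in which that subcall operates is at least $k\varepsilon(p_j-2^{-j}\eta)$. These gains total at least $k\varepsilon(p-\eta)$.

Second, consider a reversal by our call at position $t$ in round $s_1\in I$. Let $z=\rho|t$, let $b$ be the letter erased at $t$, and let $b'$ be the newly elected outcome. Suppose that $b$ was written in round $s_0$, and that the call received $d$ in rounds $s_0,\dots,s_1-1$. In those rounds the working string extended $zb$. By (D) and (E1),

$$\sum_{s=s_0}^{s_1-1}G_s(zb')\ge\varepsilon d.\tag{3}$$

The amounts $d$, over all these reversals, total at least $p-\eta$. To see this, associate each subcall with the letter written at its launch. If that letter is erased during $I$, all of the subcall's receipts are part of the amount $d$ for the reversal that erases it. The remaining subcalls have bases of distinct lengths, so together they receive at most $\eta\sum_nr_n\le\eta$. The gains in (3) therefore total at least $\varepsilon(p-\eta)$.

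No gain has been counted twice. Fix a round $s$, and let $\rho$ be the working string after Step 1. Gains of the first kind are counted only at $\rho$. Gains of the second kind are counted at strings $(\rho|t)b'$ with $b'\ne\rho_t$. There is at most one such string for each $t$, because the letter then at position $t$ is erased at most once. These strings are pairwise incomparable extensions of $\sigma$. Adding the two totals proves the lemma. ∎

The top call never finishes, since otherwise Lemma 2 would give $B\ge k^*\varepsilon/2>B$.

#### A.3.4. Proof of (i) and (iii)

Let $x\notin N$, and let $(x,y)$ begin with $\sigma_0$ and be self-fulfilling from $T$ on. Consider the calls that stay active forever and whose base is a prefix of $y$. The top call is one. Choose one of least level, say $P(k,\sigma,q,\eta)$. Since $x\notin N$, we have $k\ge1$.

We claim that, for every $n\ge|\sigma|$, the string $y|n$ eventually becomes a prefix of this call's working string and is never cut again. This is clear for $n=|\sigma|$. Suppose it holds for $n$.

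If $n>|\sigma|$, consider the subcall launched when position $n-1$ was written for the last time. It has base $y|n$ and is never cancelled. By the minimality of $k$, it finishes. After that, or from the start if $n=|\sigma|$, no subcall is active whenever the working string equals $y|n$.

By (E2), $y_n$ is elected at $y|n$ in all late rounds. Step 1 then erases any other letter at position $n$, writes $y_n$ if it is absent, and never erases it. This proves the claim.

We have also shown that, for each $n>|\sigma|$, some subcall with base $y|n$ finishes. Its quota is $\eta r_n$, because a finished subcall with quota $q-p$ would finish our call. These subcalls operate in disjoint sets of rounds. By (D) and (1), for every $t>|\sigma|$ and every type,

$$R^a(y|t)\ge\varepsilon\eta\sum_{n\ge t}r_n\ge\tfrac12\varepsilon\eta\,\tau^x(t).$$

Reducing the constant covers the finitely many smaller $t$. This proves (i).

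For (iii), define a function $u$ on strings, initially zero. Whenever a subcall of our call finishes, with base $\rho$ of length $n$, add $\eta\Delta_n(j)/2$ to $u(\rho|j)$ for each $j\le n$. This adds at most $\eta r_n$, the amount that the subcall received. Hence $\sum_zu(z)\le q$.

Our call is identified by its level and starting round, so $u$ is lower semicomputable relative to $x$. For $j>|\sigma|$,

$$u(y|j)\ge\tfrac\eta2\sum_{n\ge j}\Delta_n(j)=\tfrac\eta2\,m^x(j).$$

The coding theorem gives $K^x(y|j)\le K^x(j)+O(1)$.

#### A.3.5. Proof of (ii)

Let $d^a_t=R^a(y|t)-R^a(y|(t+1))$. This is the sum of $w^a(i)$ over the indices whose theories first err at $t$. As a function of $t$, it is summable and lower semicomputable relative to $(x,y)$. The same is true of $c^a_t$. The coding theorem, part (iii) and Nies's theorem give

$$d^a_t+c^a_t=O\big(2^{-K^{x,y}(t)}\big)=O\big(m^x(t)\big).\tag{4}$$

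By (i) and Lemma 1(b),

$$\frac{d^a_t+c^a_t}{R^a(y|(t+1))}=O\!\left(\frac{m^x(t)}{\tau^x(t+1)}\right)\longrightarrow0,$$

which is the stated limit. Once this ratio is below one, the theories that predict $y_t$ outweigh all the other unrefuted theories and all the relevant analogies together. ∎

### A.4. Proof of Proposition 2

If every theory of type $a$ is eventually refuted, then $R^a(y|t)=\sum_{n\ge t}d^a_n$. By (4), this is $O(\tau^x(t))$. The reverse bound is Theorem 1(i). ∎

### A.5. Proof of Theorem 2

Let $w_0$ be the output distribution of a universal prefix machine $U$. We enumerate a summable $v$ and put $w=w_0+v$, which is then universal. At any point in the construction, $V(z)$ denotes the $v$-weight assigned so far to theories unrefuted at $z$.

#### A.5.1. Plans, backings and claims

A *plan* is a binary sequence that has finitely many ones and is zero at every perfect square. For a plan $\pi$ and an outcome $b\ne\pi_t$, define the *lead*

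$$L(\pi,t,b)=V(\pi|(t+1))-V((\pi|t)b).$$

To *back $\pi$ from $n$ with weight $\beta$*, list the squares $s_0<s_1<\cdots$ that are at least $n$. For each $l\ge0$, find the index of a theory unrefuted at $(\pi|s_l)1$, and add $(\beta/3)(2/3)^l$ to its $v$-weight. This is effective for either class of theories, and it adds $\beta$ in total. A backing has three properties.

**(B1)** It contributes $\beta$ to $L(\pi,t,b)$ for $t<n$, and a nonnegative amount for $t\ge n$. Indeed, its theories leave $\pi$ only at squares, and at $s_l$ the weight that stays is twice the weight that leaves.

**(B2)** If another plan $\pi'$ first differs from $\pi$ at $d$, the backing contributes a nonnegative amount to $L(\pi',t,b)$ for every $t\ne d$. Before $d$ the contribution is the same as for $\pi$. After $d$ it is zero.

**(B3)** Each of its theories is refuted along every sequence that is zero at all squares.

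After finitely many backings, $V(\pi|n)$ is a rational number that we can compute, for every plan $\pi$.

We also enumerate *claims*, which represent the weight that might oppose the plan.

- A program of length $\ell$ on which $U$ prints $i$ gives a claim of size $2^{-\ell}$. Its *location* along a sequence is the first period at which $f_i$ errs, provided $f_i$ makes all its predictions up to that period. Otherwise it has no location.
- Each period $t$ gives a claim with location $t$ and a computable rational size in $(c_t,c_t+2^{-t}]$.

The sizes have a finite sum $Z$.

#### A.5.2. The construction

We maintain a current plan $\pi$, initially zero. Each claim is either uncovered or covered at a period. Each program $e$, viewed as a possible theory, is either *untreated* or *treated* with some *restraint*. Initially all claims are uncovered and all programs are untreated. Stage $s$ has two parts.

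**Covering.** Consider each uncovered claim among the first $s$. If $s$ steps of computation reveal its location $t$ along $\pi$, back $\pi$ from $t+1$ with weight equal to its size. Declare the claim covered at $t$.

**Redirecting.** An untreated program $e\le s$ is *ready at* $n\le s$ if:

1. $n\ge e+2$, and $n$ is at least the restraint of every treated program below $e$;
2. $V(\pi|n)\le4^{-e}$;
3. the following plan $\pi'$ can be computed in $s$ steps. It agrees with $\pi$ before $n$. At each nonsquare $t\in[n,n^2)$, it takes the least value in $\{0,1\}$ that differs from the prediction of program $e$ at $\pi'|t$. Elsewhere it is zero.

If some program is ready, the least such $e$ *acts*, at its least such $n$, as follows.

- Replace $\pi$ by $\pi'$, and uncover all claims covered at periods $t\ge n$.
- Choose $n'\ge n^2$ such that all plans used so far, including $\pi'$, vanish from $n'$ on. Back $\pi'$ from $n'$ with weight $4^{-e}$.
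- Declare $e$ treated with restraint $n^2$, and all larger programs untreated.

Between two actions of $e$, a smaller program must act. By induction, $e$ acts at most $2^e$ times. Only programs $e\le t$ can act at some $n\le t$. So the plans converge to a sequence $y$, which is zero at all squares.

#### A.5.3. The weights are summable

Suppose that $e$ acts at $n$. A claim then covered at $t\ge n$ has its own backing from $t+1$. The plan has not changed at or before $t$ since that backing was made, or the claim would have been uncovered. So the whole weight of that backing is counted in $V(\pi|n)$.

The action therefore uncovers claims of total size at most $4^{-e}$. It also makes one backing of weight $4^{-e}$. Hence

$$\sum_iv(i)\le Z+\sum_{e\ge0}2^e\cdot2\cdot4^{-e}=Z+4 .$$

#### A.5.4. The sequence $y$ is the unique endogenous state

The following invariant holds throughout: *for every $t$ and every $b\ne\pi_t$, the lead $L(\pi,t,b)$ is at least the total size of the claims covered at $t$.*

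Covering preserves it, by (B1). Consider an action of $e$ at $n$.

- For $t<n$, changing the plan does not affect the lead, and the new backing increases it.
- For $n\le t<n'$, no claim remains covered. The earlier backings contribute at least $-V(\pi|n)\ge-4^{-e}$, and the new one contributes $4^{-e}$.
- For $t\ge n'$, no claim remains covered. Every earlier plan either equals $\pi'$ or first differs from it before $n'$. All contributions are nonnegative, by (B1) and (B2).

Now fix $t$. After the last action at any $n\le t$, the plan agrees with $y$ through period $t$. Every claim located at $t$ along $y$ is then eventually covered there for good. In the limit, the $v$-lead of $y_t$ over any other outcome is at least the total size of these claims.

That total is strictly greater than $c_t$ plus the $w_0$-weight of the theories that first err at $t$. So $y_t$ is the unique prediction at $y|t$. By induction on $t$, $y$ is the only endogenous state.

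#### A.5.5. Every computable theory fails

By (B3) and summability, the final weights satisfy $V(y|n)\to0$.

Let program $e$ compute a theory. Suppose that it remains untreated forever after the last action of any smaller program. Choose $n$ that satisfies condition 1 and has $V(y|n)\le4^{-e}$ for the final weights. At all late stages $\pi|n=y|n$, and the computation in condition 3 is completed. So $e$ acts, a contradiction.

Thus $e$ has a last action, at some $n\ge e+2$, and stays treated afterwards. Its restraint protects the first $n^2$ outcomes. In those periods the theory can be right only before $n$ or at squares. Its success rate over them is at most $2n/n^2\le2/(e+2)$. Every computable theory has infinitely many programs, so its success rate has lower limit zero.

Finally, choose an integer $j\ge1$ with $2^{-j}(Z+4)\le1/2$. By the Kraft–Chaitin theorem, every lower semicomputable function with sum at most one is the output distribution of a prefix machine. Let $M$ be such a machine for $2^{1-j}v$. Define a machine that runs $U$ after the prefix $0^j$ and runs $M$ after the prefix $1$. It is universal, and its output distribution is $2^{-j}w$. ∎
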